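\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\egaldef}{\stackrel{\mbox{\tiny def}}{=}}

\begin{document}

\title{Stability and Convergence of the Belief Propagation Algorithm
up to the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief propagation is a standard way of approximating the marginals of a
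Markov random field. On a graph of degree $d$, the general conditions known
to ensure its local stability or its convergence require interactions of
order $1/d$. We show that the relevant scale is $1/\sqrt d$. In this wider
range, we first give necessary and sufficient conditions for the stability
of a fixed point, with no homogeneity assumption. We then prove that the
undamped sequential algorithm converges from every initial condition,
although there may be several fixed points. For pairwise interactions of
strength $\tau$, with arbitrary graph, alphabet and local fields, this holds
whenever $(d-1)\tau^2<1$, provided that $d$ exceeds an absolute constant.
This threshold is optimal. An explicit and asymptotically optimal condition
covers all degrees, and extends to factors of any size.
\end{abstract}

\section{Introduction}

Consider a finite family of variables
$\x=\{x_i,\ i\in\V\}\in\{1,\ldots,q\}^\V$ with joint law proportional to
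\begin{equation}\label{eq:joint}
\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a),
\end{equation}
where each factor $a\in\F$ involves $d_a\ge2$ variables and all the functions
are strictly positive. The edge set $\E$ of the factor graph $\G$ consists of
the pairs $ai$ with $i\in a$. Variable $i$ belongs to $d_i$ factors, and
$d\ge2$ will always be an upper bound on the $d_i$. The model is
\emph{pairwise} when $d_a=2$ for all $a$.

The belief propagation (BP) algorithm of \citet{Pearl} estimates the
marginals of this law. Its fixed points are the stationary points of the
Bethe free energy \citep{YFW}, but they need not be stable, and the algorithm
need not converge. The main theorem of \citet{MLF11,MLF12} states that a
fixed point is stable when
\begin{equation}\label{eq:MLF}
\lambda_1\mu_2<1,
\end{equation}
and that this is also necessary for homogeneous systems. Here $\lambda_1$ is
the Perron eigenvalue of the non-backtracking matrix of $\G$, and $\mu_2$ is
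the largest maximal correlation between neighboring variables. A version with
one weight for each pair of neighbors follows from \citet{WF11}. Stable fixed
points are local minima of the Bethe free energy, but the converse is false
\citep{Heskes}. \citet{WF09} ask under which condition it holds, and give an
answer for attractive binary models.

The general results on global convergence \citep{TJ,Ihler,MK07} rest on
contraction or on decay of correlations. For a $d$-regular pairwise model
with interactions of strength $\tau$ and arbitrary fields, the criterion of
\citet{MK07} reads $(d-1)\tau<1$. These results force the fixed point to be
unique. Beyond uniqueness, \citet{Koehler} proves convergence for
ferromagnetic Ising models with fields of one sign, from a particular
initial condition. We know of no such result for general frustrated models.

Our purpose is to replace $\mu_2$ and $\tau$ by their squares in these
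conditions. For pairwise models, the results are the following.
\begin{itemize}
\item If $(d-1)\mu_2^2<1$, a fixed point is stable if, and only if, two
explicit symmetric matrices are positive definite. One of them is the reduced
Hessian of the Bethe free energy, and it alone decides the stability of damped
BP. The actual hypothesis of Theorem~\ref{thm:local} is weaker, and is also
implied by \eqref{eq:MLF} on every factor graph.
\item If $(d-1)\tau^2<1$ and $d\ge d_0$, an absolute constant, sequential BP
converges from any initial messages (Theorem~\ref{thm:sharp}).
Theorem~\ref{thm:general} gives an explicit condition for every $d$.
\item For every $d\ge3$, these conclusions fail in general above the
thresholds (Proposition~\ref{prop:sharp}).
\end{itemize}
The threshold is the one of \citet{KS}. It is familiar as the onset of the
spin glass instability of the paramagnetic fixed point when the couplings are
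random \citep{MK05}. No randomness is assumed here.

\medskip

Section~\ref{sec:bp} fixes the notation and the update schedules. Local
stability is the subject of Section~\ref{sec:local}, and global convergence
that of Section~\ref{sec:global}. Section~\ref{sec:sharp} contains the
counterexamples and Section~\ref{sec:conclusion} lists what remains open. The
longer estimates are gathered in two appendices.

\section{The belief propagation algorithm}\label{sec:bp}

Given positive messages $m_{a\to i}(x_i)$, let
$n_{i\to a}\egaldef\phi_i\prod_{a'\ni i,\,a'\ne a}m_{a'\to i}$. The beliefs
are the probability distributions
\[
b_i(x_i)\egaldef\frac{\phi_i(x_i)}{Z_i(m)}\prod_{a\ni i}m_{a\to i}(x_i),
\qquad
b_a(\x_a)\egaldef\frac{\psi_a(\x_a)}{Z_a(m)}\prod_{i\in a}n_{i\to a}(x_i),
\]
and $b_{i|a}$ stands for the marginal of $b_a$ on $x_i$. The update rule has
two equivalent forms \citep{Wain}:
\begin{equation}\label{eq:update}
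m_{a\to i}(x_i)\gets\frac{b_{i|a}(x_i)}{b_i(x_i)}\,m_{a\to i}(x_i)
\ \propto\ \sum_{\x_{a\setminus i}}\psi_a(\x_a)
\prod_{j\in a\setminus i}n_{j\to a}(x_j).
\end{equation}
Multiplying a message by a constant affects neither the present nor the
future beliefs. As in \citet{MK07} and \citet{MLF11}, we therefore work in
the Euclidean space $\Q$ of the vectors $\log m$, each $\log m_{a\to i}$
being taken modulo constants. Convergence in $\Q$ means convergence of the
normalized messages, and implies that of the beliefs. Fixed points are
characterized by $b_{i|a}=b_i$ for all $ai\in\E$.

Three schedules will be considered. \emph{Parallel} BP applies
\eqref{eq:update} to all the edges at once, which defines a map $\Lambda$ on
$\Q$. \emph{Damped} BP iterates $(1-h)\,\mathrm{Id}+h\Lambda$, with
$0<h\le1$. In \emph{sequential} BP, \emph{updating $i$} means applying
\eqref{eq:update} to all the messages that enter $i$, and a \emph{sweep}
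updates each variable once. The order is arbitrary, but is the same in all
sweeps.

Interactions are measured by the contraction coefficient of \citet{Birkhoff}.

\begin{defin}
The \emph{strength} of a positive matrix $P$ is
\[
\tanh\Bigl(\frac14\log\max_{k,k',l,l'}
\frac{P_{kl}P_{k'l'}}{P_{kl'}P_{k'l}}\Bigr).
\]
The strength $\tau_a$ of a factor is the maximum, over $i\in a$, of the
strength of $\psi_a$ seen as a matrix indexed by $\x_{a\setminus i}$ and
$x_i$.
\end{defin}

The strength of a matrix is unchanged by transposition and by rescaling of
rows or columns. For pairwise factors, $\tau_a$ is the quantity used by
\citet{MK07}. It equals $\tanh|\beta|$ for an Ising factor
$\exp(\beta x_ix_j)$, $x_i,x_j=\pm1$.

\section{Local stability of BP fixed points}\label{sec:local}

In this section, $b$ is the set of beliefs of a given fixed point. We call it
\emph{stable} for a scheme when the Jacobian of that scheme on $\Q$ has
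spectral radius $\rho<1$.

\subsection{The Jacobian and the Bethe Hessian}

Let $\HH_i$ be the space of centered functions in $L^2(b_i)$, and identify
$\Q$ with $\HH\egaldef\bigoplus_{ai\in\E}\HH_i$. These spaces are
complexified when eigenvectors are discussed. Let $B^{(iaj)}:\HH_j\to\HH_i$
be the conditional expectation given $x_i$ under $b_a$. Its adjoint is
$B^{(jai)}$. The quantities in \eqref{eq:MLF} are $\mu_2=\max\|B^{(iaj)}\|$
and $\lambda_1=\rho(A)$, where $A_{ai}^{a'j}$ is the indicator of
$\{j\in a\cap a',\ j\ne i,\ a'\ne a\}$.

Differentiating the logarithm of the second form of \eqref{eq:update} shows
that the Jacobian of $\Lambda$ is $J=ST$, where
\[
(Tf)_{ai}\egaldef\sum_{a'\ni i,\,a'\ne a}f_{a'i},\qquad
(Sf)_{ai}\egaldef\sum_{j\in a\setminus i}B^{(iaj)}f_{aj}.
\]
Both operators are self-adjoint. We have $T=\Pi\Pi^*-\I$, where
$\Pi:\bigoplus_i\HH_i\to\HH$ is given by $(\Pi u)_{ai}=u_i$. Moreover
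$\I+S\succ0$, because
$\langle f,(\I+S)f\rangle=\sum_a\operatorname{Var}_{b_a}(\sum_{i\in a}f_{ai})$
and $b_a>0$. For a pairwise model, the same argument with $f_{ai}-f_{aj}$
gives $\I-S\succ0$, and $\|S\|=\mu_2$. When $\I+zS$ is invertible, let
\[
H(z)\egaldef\I-\Pi^*zS(\I+zS)^{-1}\Pi .
\]
The next lemma is due to \citet{WF09,WF11}. We recall its proof in our
notation.

\begin{lem}\label{lem:zeta}
One has $\det(\I-zJ)=\det(\I+zS)\det H(z)$. The Bethe free energy
\[
F(b)\egaldef\sum_{a,\x_a}b_a\log\frac{b_a}{\psi_a}
+\sum_{i,x_i}b_i\log\frac{b_i^{1-d_i}}{\phi_i},
\]
restricted to normalized beliefs with $b_{i|a}=b_i$, has a positive definite
Hessian at $b$ if, and only if, $H(1)\succ0$.
\end{lem}

\begin{proof}
The identity follows from $\I-zJ=(\I+zS)-zS\Pi\Pi^*$ and
$\det(\I-XY)=\det(\I-YX)$. Next, consider perturbations $b_i(1+u_i)$ and
$b_a(1+\sum_{i\in a}f_{ai}+g_a)$, with $g_a$ orthogonal in $L^2(b_a)$ to all
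functions of a single variable. The constraints read $(\I+S)f=\Pi u$, and the
second variation of $F$ is
\[
\sum_a\|g_a\|^2+\langle f,(\I+S)f\rangle-\|\Pi u\|^2+\|u\|^2
=\sum_a\|g_a\|^2+\langle u,H(1)u\rangle.\qedhere
\]
\end{proof}

\subsection{Necessary and sufficient conditions}

Condition \eqref{eq:MLF} makes $J$ a contraction on the whole space. We shall
only need contraction on a cone. For positive weights $w_{ai}$, let
$\|f\|_w^2\egaldef\sum_{ai}w_{ai}\|f_{ai}\|^2$.

\begin{defin}
The number $\kappa(b)$ is the infimum of the $k\ge0$ such that, for some
weights $w$,
\[
\|Jf\|_w^2\le k\|f\|_w^2\quad\text{for all complex $f$ with }
\langle f,Tf\rangle\le0.
\]
\end{defin}

\begin{lem}\label{lem:kappa}
$\kappa(b)\le\min\bigl\{(d-1)\|S\|^2,\ (\lambda_1\mu_2)^2\bigr\}$.
\end{lem}

\begin{proof}
Let $u=\Pi^*f$. If $\langle f,Tf\rangle\le0$, then $\|u\|\le\|f\|$ and
\[
\|Tf\|^2=\|f\|^2+\sum_i(d_i-2)\|u_i\|^2\le(d-1)\|f\|^2.
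\]
This gives the first bound, with $w\equiv1$.

Let $\hat S$ and $\hat T$ be the symmetric matrices formed by the norms of
the blocks of $S$ and $T$. Entrywise, $\hat S\hat T\le\mu_2A$, so
$\rho(\hat S\hat T)\le\lambda_1\mu_2$. Take $r>\rho(\hat S\hat T)$,
$y=(r\I-\hat S\hat T)^{-1}\mathbf 1$ and $y'=\hat Ty+\epsilon\mathbf 1$. For
small $\epsilon>0$, these positive vectors satisfy $\hat Ty\le y'$ and
$\hat Sy'\le ry$. By the Cauchy--Schwarz inequality, for $e\in\E$,
\[
\|(Tf)_e\|^2\le y'_e\sum_{e'}\hat T_{ee'}\|f_{e'}\|^2/y_{e'}.
\]
Multiplying by $y_e/y'_e$ and summing, we get
$\|Tf\|_{y/y'}\le\|f\|_{y'/y}$. In the same way
$\|Sg\|_{y'/y}\le r\|g\|_{y/y'}$. Hence $\|Jf\|_{y'/y}\le r\|f\|_{y'/y}$ for
all $f$.
\end{proof}

The last inequality contains the sufficiency of \eqref{eq:MLF} and of its
weighted version $\rho(\hat S\hat T)<1$. Both of them imply the hypothesis of
the following theorem.

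\begin{theo}\label{thm:local}
Assume that $\kappa(b)<1$. For a pairwise model, this holds as soon as
$(d-1)\mu_2^2<1$.
\begin{enumerate}
\item[(i)] All the eigenvalues of $J$ of modulus at least $1$ are real.
\item[(ii)] The fixed point is stable for damped BP with $h$ small enough if,
and only if, the Hessian of $F$ at $b$ is positive definite.
\item[(iii)] Assume also $\I-S\succ0$, which is automatic for pairwise models.
The fixed point is stable for parallel BP if, and only if, $H(1)\succ0$ and
$H(-1)\succ0$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $Jf=\lambda f$ with $f\ne0$ and $|\lambda|\ge1$. By definition of
$\kappa(b)$,
\begin{equation}\label{eq:type}
\langle f,Tf\rangle>0.
\end{equation}
Since $\lambda\langle Tf,f\rangle=\langle Tf,STf\rangle$ is real, (i) follows.

Let $\epsilon=\pm1$ be such that $\I+\epsilon S\succ0$. We claim that $J$ has
no eigenvalue in $\epsilon[1,\infty)$ if, and only if, $H(\epsilon)\succ0$.
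By Lemma~\ref{lem:zeta}, the first property means that $H(z)$ is invertible
on the segment from $0$ to $\epsilon$. As $H(0)=\I$, it implies
$H(\epsilon)\succ0$.

Conversely, suppose that $H(\epsilon)\succ0$ and that $H$ is singular
somewhere on the segment. Let $z$ be the singular point closest to
$\epsilon$, so that $H\succ0$ strictly between $z$ and $\epsilon$. Take
$u\ne0$ with $H(z)u=0$ and set $f=zS(\I+zS)^{-1}\Pi u$. Then $\Pi^*f=u$,
$Tf=(\I+zS)^{-1}\Pi u$ and $zJf=f$. Since
$H'(z)=-\Pi^*S(\I+zS)^{-2}\Pi$, \eqref{eq:type} yields
\[
z\langle u,H'(z)u\rangle=-z\langle Tf,STf\rangle=-\langle Tf,f\rangle<0.
\]
Thus $\langle u,Hu\rangle$ is negative just beyond $z$. This contradiction
proves the claim.

Damped BP is stable for small $h$ exactly when all the eigenvalues of $J$
have real part less than $1$. Statements (ii) and (iii) now follow from (i),
the claim and Lemma~\ref{lem:zeta}.
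\end{proof}

Statement (i) is a matrix-weighted counterpart of the bound $\sqrt{d-1}$ of
\citet{KotSun} on the non-real eigenvalues of $A$ for a graph. The symmetry
of such matrices with respect to an indefinite form is well known; see e.g.\
\citet{MT}. Following $H(z)$ along the real axis is also a familiar device
\citep{WF09,SKZ,SZ}. What \eqref{eq:type} adds is that, on any graph, its
eigenvalues can cross zero in one direction only.

\section{Global convergence}\label{sec:global}

Theorem~\ref{thm:local} suggests that BP behaves in this range like a descent
method. We confirm this with the help of the function
\[
\Phi(m)\egaldef\sum_{a\in\F}\log Z_a(m)+\sum_{i\in\V}(1-d_i)\log Z_i(m).
\]
Up to its sign, this is a classical expression of the Bethe free energy in
terms of messages; a related one is used by \citet{Koehler}. Its derivatives
are
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial\log m_{a\to i}(x_i)}
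=\sum_{a'\ni i,\,a'\ne a}\bigl(b_{i|a'}(x_i)-b_i(x_i)\bigr).
\end{equation}
They sum to zero over $x_i$, so $\Phi$ is a real analytic function on $\Q$.
The idea is to make $\Phi$ monotone by subtracting a term that accounts for
the updates still pending.

\subsection{Variation of the free energy}

We write $D(p\|p')=\sum_kp_k\log(p_k/p'_k)$ and recall Pinsker's inequality
$\|p-p'\|_1^2\le2D(p\|p')$. When an update of a variable $i$ is considered,
$p$ and $r_a$ denote the values of $b_i$ and $b_{i|a}$ just before it, and
$p'$ the value of $b_i$ just after.

\begin{lem}\label{lem:update}
An update of $i$ gives $p'=Z^{-1}p\prod_{a\ni i}(r_a/p)$, for some constant
$Z$. It multiplies $b_a$ by $p'(x_i)/r_a(x_i)$ for each $a\ni i$, and changes
no other belief. The increment of $\Phi$ is
\begin{equation}\label{eq:dPhi}
\log Z=D(p\|p')-\sum_{a\ni i}D(p\|r_a).
\end{equation}
In particular, $b_a$ moves by $\|p'-r_a\|_1$ in $\ell^1$ norm, and
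$b_{i|a}=b_i$ after the update.
\end{lem}

\begin{proof}
By \eqref{eq:update}, $m_{a\to i}$ is multiplied by $r_a/p$. This gives $p'$,
and shows that $n_{i\to a}$ is multiplied by $Zp'/r_a$. Therefore $Z_i$ and
the $d_i$ constants $Z_a$, $a\ni i$, are all multiplied by $Z$, and $\Phi$
increases by $\log Z$. Averaging the logarithm of the formula for $p'$ under
$p$ gives \eqref{eq:dPhi}.
\end{proof}

Let sweep $n\ge0$ lead from $m^{(n)}$ to $m^{(n+1)}$, let $s_n$ be the
distance in $\Q$ between these two points, and set $\Phi_n=\Phi(m^{(n)})$.
For the update of $i$ in sweep $n$, define
\[
v_{i,n}\egaldef\sqrt{2D(p\|p')},\qquad
e_{ai,n}\egaldef\sqrt{2D(p\|r_a)},\qquad
t_{ai,n}\egaldef\|p'-r_a\|_1 .
\]
With $V_n=\sum_iv_{i,n}^2$ and $E_n=\sum_{ai}e_{ai,n}^2$, \eqref{eq:dPhi}
becomes
\begin{equation}\label{eq:sweep}
2(\Phi_{n+1}-\Phi_n)=V_n-E_n.
\end{equation}

After sweep $0$, each $m_{a\to i}$ is proportional to a convex combination of
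the vectors $\psi_a(\cdot,\x_{a\setminus i})$. The trajectory thus stays in a
compact subset of $\Q$, where the beliefs are Lipschitz and bounded away from
$0$. Each $\log m_{a\to i}$ changes once per sweep, by $\log(r_a/p)$, and
$b_{i|a}-b_i$ vanishes at some moment of each sweep. Hence, for $n\ge2$,
\begin{equation}\label{eq:lip}
s_n^2\le CE_n,\qquad t_{ai,n-1}\le Cs_{n-1},\qquad
\|b_{i|a}^{(n)}-b_i^{(n)}\|_1\le Cs_{n-1}.
\end{equation}
Here and in the next lemma, $c$ and $C$ are positive constants that do not
depend on $n$.

\begin{lem}\label{lem:conv}
Suppose that there are numbers $K_n$ such that, for $n\ge2$,
\[
0\le K_n\le Cs_{n-1}^2\qquad\text{and}\qquad
\Phi_{n+1}-\Phi_n\ge K_{n+1}-K_n+cE_n .
\]
Then $m^{(n)}$ converges in $\Q$ to a fixed point.
\end{lem}

\begin{proof}
The sequence $\Phi_n-K_n$ is nondecreasing and bounded above. Let $\Phi^*$ be
its limit. By \eqref{eq:lip}, $\sum s_n^2<\infty$, so $K_n\to0$,
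$\Phi_n\to\Phi^*$, and every accumulation point is a fixed point. If some
$s_n$ vanishes, the sequence is eventually constant. Otherwise
$g_n\egaldef\Phi^*-\Phi_n+K_n$ is positive, and $g_n-g_{n+1}\ge cs_n^2$.

We conclude by a standard argument \citep[see][]{AMA}. The inequality of
\citet{Loj} states that a real analytic function $\Phi$ satisfies
$|\Phi-\Phi(m^*)|^\theta\le C\|\nabla\Phi\|$ near any given point $m^*$, for
some $\theta\in[1/2,1)$. Cover the compact set of accumulation points by
finitely many such neighborhoods, and keep the largest $\theta$. By
\eqref{eq:grad} and \eqref{eq:lip}, for large $n$,
\[
g_n^\theta\le|\Phi^*-\Phi_n|^\theta+K_n^\theta\le Cs_{n-1}.
\]
By concavity,
\[
g_n^{1-\theta}-g_{n+1}^{1-\theta}
\ge(1-\theta)\frac{g_n-g_{n+1}}{g_n^\theta}
\ge c\,\frac{s_n^2}{s_{n-1}}\ge c\,(2s_n-s_{n-1}).
\]
Summing over $n$ gives $\sum s_n<\infty$.
\end{proof}

For Ising models, the second part of this proof could be replaced by the
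recent theorem of \citet{Wat26} that the fixed points are finitely many.

\subsection{General factor graphs}

The effect of a factor on a perturbation is controlled by
Lemma~\ref{lem:kernel} in Appendix~\ref{app:kernel}, through the quantities
\begin{equation}\label{eq:L}
L(\tau)\egaldef\frac{\tau\sqrt{1+\tau^2}}{1-\tau^2}=\tau+O(\tau^3),\qquad
\eta_a\egaldef(d_a-1)L(\tau_a).
\end{equation}

\begin{theo}\label{thm:general}
Assume that $\eta_a<1$ for all $a$ and that, for some $\sigma\in(0,1)$,
\begin{equation}\label{eq:cond}
\sum_{a\ni i}\Bigl(\frac{\eta_a}{1-\eta_a}\Bigr)^2\le\sigma,
\qquad\forall i\in\V.
\end{equation}
Then sequential BP converges to a fixed point from any positive initial
messages. Moreover, with $\Omega=\sum_ad_a\log(\max\psi_a/\min\psi_a)$,
\begin{equation}\label{eq:rate}
\sum_{n\ge1}\sum_{i\in\V}\|b_i^{(n+1)}-b_i^{(n)}\|_1^2
\le\frac{6\Omega+4|\V|}{1-\sigma}.
\end{equation}
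\end{theo}

\begin{proof}
Number the variables in the order of the sweep, and fix $ai\in\E$ and
$n\ge1$. Between the updates of $i$ in sweeps $n-1$ and $n$, neither $b_i$
nor $n_{i\to a}$ changes. The kernel $P=b_a(x_i\mid\x_{a\setminus i})$ is
therefore constant during this period, and its strength is at most $\tau_a$.
Let $\nu$ and $\nu'$ be the marginals of $b_a$ on $\x_{a\setminus i}$ at the
beginning and at the end of the period. For the update in sweep $n$ we have
$p=\nu P$ and $r_a=\nu'P$, so Lemmas~\ref{lem:kernel}(ii) and
\ref{lem:update} give
\[
e_{ai,n}\le L(\tau_a)\Bigl(\sum_{j\in a,\,j<i}t_{aj,n}
+\sum_{j\in a,\,j>i}t_{aj,n-1}\Bigr).
\]
We square, apply the Cauchy--Schwarz inequality and sum over $i\in a$:
\[
\sum_{i\in a}e_{ai,n}^2\le\eta_a^2\sum_{j\in a}t_{aj,n}^2+U_{a,n}-U_{a,n+1},
\]
where
\[
U_{a,n}\egaldef\eta_a^2\sum_{j\in a}
\frac{\#\{i\in a:i<j\}}{d_a-1}\,t_{aj,n-1}^2.
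\]
Pinsker's inequality gives $t_{aj,n}\le v_{j,n}+e_{aj,n}$, hence
\[
\eta_a^2\,t_{aj,n}^2\le\frac{\eta_a^2}{1-\eta_a}\,v_{j,n}^2
+\eta_a\,e_{aj,n}^2 .
\]
Move the last term to the left, divide by $1-\eta_a$ and sum over $a$. With
$U_n=\sum_aU_{a,n}/(1-\eta_a)$, condition \eqref{eq:cond} yields
\begin{equation}\label{eq:gain}
E_n\le\sigma V_n+U_n-U_{n+1}.
\end{equation}
Eliminating $V_n$ from \eqref{eq:sweep}, we obtain
\[
2\sigma(\Phi_{n+1}-\Phi_n)\ge U_{n+1}-U_n+(1-\sigma)E_n .
\]
By \eqref{eq:lip}, Lemma~\ref{lem:conv} applies with $K_n=U_n/(2\sigma)$.

Eliminating $E_n$ instead gives
$(1-\sigma)\sum_{n\ge1}V_n\le2\sup_{n\ge1}(\Phi_n-\Phi_1)+U_1$. Since
$t_{aj,0}\le2$, \eqref{eq:cond} implies $U_1\le4|\V|$. Normalize so that
$\sum_{x_i}\phi_i=1$, $\min\psi_a=1$ and $1\le m_{a\to i}\le\max\psi_a$, and
write
\[
\Phi=\sum_i\log Z_i+\sum_a\log\sum_{\x_a}\psi_a(\x_a)
\prod_{i\in a}\frac{b_i(x_i)}{m_{a\to i}(x_i)}.
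\]
The first sum lies in $[0,\Omega]$ and the second in $[-\Omega,\Omega]$.
Pinsker's inequality now gives \eqref{eq:rate}.
\end{proof}

For a $d$-regular pairwise model of strength $\tau$, the hypothesis reads
\[
L(\tau)<\frac1{1+\sqrt d}.
\]
It allows $\tau=(1-o(1))/\sqrt d$. Since $L(\tau)\le1.1\,\tau$ for
$\tau\le1/4$, it is strictly weaker than $(d-1)\tau<1$ for every $d\ge5$. By
\eqref{eq:rate}, for given $\sigma$ and $\Omega/|\V|$, the number of sweeps
in which the beliefs move by more than a given amount on average is bounded
independently of the size of the graph.

\subsection{Pairwise models}

The triangle inequality $t\le v+e$ ignores the fact that $p'$ is itself built
from the $r_a$. Taking this into account leads to the exact threshold.

\begin{theo}\label{thm:sharp}
There is an absolute constant $d_0$ with the following property. Consider a
pairwise model with $d_i\le d$ and $\tau_a\le\tau$ for all $i$ and $a$, where
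$d\ge d_0$ and
\[
(d-1)\tau^2<1 .
\]
Then sequential BP converges to a fixed point from any positive initial
messages.
\end{theo}

\begin{proof}
This is done in Appendix~\ref{app:sharp}.
\end{proof}

The constant $d_0$ depends neither on $q$ nor on the fields $\phi_i$. For the
parallel schedule, we obtain an analogue of the theorem of \citet{GO} on
symmetric threshold networks.

\begin{cor}\label{cor:parallel}
Let a pairwise model satisfy the hypothesis of Theorem~\ref{thm:general} or
of Theorem~\ref{thm:sharp}. Then every trajectory of parallel BP converges to
a fixed point or to an orbit of period two.
\end{cor}

\begin{proof}
Take two copies $(i,0)$ and $(i,1)$ of each variable. Replace each factor
$\{i,j\}$ by two copies, on $\{(i,0),(j,1)\}$ and on $\{(i,1),(j,0)\}$.
Degrees and strengths are preserved. Run sequential BP on this model, layer
$1$ first, starting from the messages $m$ in both layers. After $n\ge1$
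sweeps, the messages entering layer $1$ are $\Lambda^{2n-1}(m)$ and those
entering layer $0$ are $\Lambda^{2n}(m)$. Both sequences therefore converge.
\end{proof}

These statements cannot be strengthened to uniqueness or to period one. On a
$d$-regular graph with $(d-1)\tau>1$, the Ising ferromagnet without field has
three uniform fixed points, and the two nonzero ones form an orbit of period
two for the antiferromagnet.

\section{Optimality of the threshold}\label{sec:sharp}

The counterexamples are Ising models on $d$-regular graphs, with $x_i=\pm1$,
$\phi_i=1$ and $\psi_{ij}=1+\epsilon_{ij}\tau x_ix_j$, where
$\epsilon_{ij}=\pm1$. All the strengths equal $\tau$. The constant messages
form a fixed point, at which $\mu_2=\tau$.

\begin{prop}\label{prop:sharp}
Let $d\ge3$ and $0<\tau<1$ satisfy $(d-1)\tau^2>1$.
\begin{enumerate}
\item[(i)] For one such model, the constant fixed point has $H(1)\succ0$ and
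$H(-1)\succ0$, and yet damped BP is unstable for every $h\in(0,1]$.
\item[(ii)] For one such model and suitable initial messages, sequential BP
does not converge, and parallel BP approaches no orbit of period one or two.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $W=(\epsilon_{ij})$ be the signed adjacency matrix. Since
$S^2=\tau^2\I$,
\[
(1-z^2\tau^2)H(z)=\bigl(1+(d-1)z^2\tau^2\bigr)\I-z\tau W .
\]
\citet{MSS} prove that every $d$-regular graph has a signing whose largest
eigenvalue $\varpi$ is at most $2\sqrt{d-1}$. Apply this to a bipartite graph
of large girth. The spectrum of $W$ is symmetric and
$1+(d-1)\tau^2>2\tau\sqrt{d-1}$, so $H(\pm1)\succ0$. The graph contains a
large ball of the $d$-regular tree as an induced subgraph, and signs do not
affect the spectrum of a tree. Hence $\varpi\to2\sqrt{d-1}$ as the girth
grows, and we may assume $\tau\varpi>2$. By Lemma~\ref{lem:zeta}, the roots
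of $\lambda^2-\tau\varpi\lambda+(d-1)\tau^2$ are eigenvalues of $J$. Their
real part is $\tau\varpi/2>1$.

(ii) Split the complete bipartite graph $K_{d,d}$ into $d$ perfect matchings.
Give the sign $+$ to $k_+=\lceil d/2\rceil$ of them and the sign $-$ to the
other $k_-$. Suppose that the messages entering one side are
$\exp(y_\pm x_i)$, according to the sign of the edge. The updated messages
entering the other side then have the same form, with parameters
\[
\Gamma(y)=\bigl(f(u-y_+),\,-f(u-y_-)\bigr),\qquad u=k_+y_++k_-y_-,
\]
where $f(s)=\operatorname{artanh}(\tau\tanh s)$. A sweep that updates one
side after the other acts as $\Gamma^2$, and so do two parallel steps. It
suffices to show that $\Gamma^{2n}(y)$ has no limit when $y\ne0$.

The Jacobian of $\Gamma$ at $0$ has trace $0$ or $\tau$, and determinant
$(d-1)\tau^2$. Its eigenvalues are complex conjugate and of modulus larger
than $1$. Since $\Gamma$ is injective, no nonzero orbit tends to $0$. It
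remains to prove that $0$ is the only fixed point of $\Gamma^2$.

Let $\Gamma(y)=y'$ and $\Gamma(y')=y$, with associated sums $u$ and $u'$.
Denote by $X(u,u')$ the fixed point of the increasing contraction
$s\mapsto f(u'-f(u-s))$. Then $y_\pm=X(u,\pm u')$. The function $X$ is
nonincreasing in $u$ and $X(0,\cdot)$ is odd, whence
\begin{equation}\label{eq:sign}
u\,(y_++y_-)\le0 .
\end{equation}
If $d$ is even, this forces $u=0$. If $d$ is odd, then
$u-y_+=k_-(y_++y_-)$. In both cases $u(u-y_+)\le0$, so $|u-y_+|\le|y_+|$ and
$|y'_+|\le\tau|y_+|$. By symmetry $|y_+|\le\tau|y'_+|$, and thus $y_+=0$.
Finally, \eqref{eq:sign} gives $y_-=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For pairwise models of degree $d\ge d_0$ and strength $\tau$, the worst-case
behavior of BP falls into three regimes:
\begin{itemize}
\item when $(d-1)\tau<1$, it converges to a unique fixed point, as was known;
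\item when $(d-1)\tau>1>(d-1)\tau^2$, there may be several fixed points, but
sequential BP always converges, and the only possible oscillation of parallel
BP has period two;
\item when $(d-1)\tau^2>1$, sequential BP may fail to converge, and a strict
local minimum of the Bethe free energy may be unstable for every damping.
\end{itemize}
The local threshold of Theorem~\ref{thm:local} is exact for all $d\ge3$. For
the global one, we have not computed $d_0$, and we do not know whether
$d_0=3$ is admissible. The critical case $(d-1)\tau^2=1$ is also left open,
as is the best dependence of \eqref{eq:cond} on $d_a$. Finally, our global
conditions are imposed at each variable, so that on very irregular graphs
they complement the spectral criterion of \citet{MK07} without containing it.

\appendix
\section{Contraction properties of positive kernels}\label{app:kernel}

For a positive probability vector $N$, let $(y,y')_N=\sum_ky_ky'_k/N_k$, and
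let $|y|_N$ be the associated norm. By the Cauchy--Schwarz inequality,
$\|y\|_1\le|y|_N$. If $M$ is a probability vector, then $(M,N)_N=1$ and
$|M|_N^2=1+|M-N|_N^2$.

\begin{lem}\label{lem:kernel}
Let $P$ be a positive stochastic matrix of strength at most $\tau<1$, and set
$R=(1+\tau)^2/(1-\tau)^2$ and $L=L(\tau)$. Let $\nu$, $\nu'$ be probability
vectors, let $y\ne0$ have zero sum, and put $\bar y_k=|y_k|/\|y\|_1$. Then
\begin{enumerate}
\item[(i)] $1/R\le\nu P/\nu'P\le R$ entrywise;
\item[(ii)] $|yP|_{\nu P}\le L\|y\|_1$ and
$2D(\nu P\|\nu'P)\le L^2\|\nu-\nu'\|_1^2$;
\item[(iii)] $|yP|_{\nu P}\le\tau\|y\|_1
\bigl(1+L^2\|\bar y-\nu\|_1^2\bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ and $X'$ be convex combinations of the rows of $P$. By bilinearity,
$X_lX'_{l'}\le RX_{l'}X'_l$, so the ratio $X/X'$ takes its values in an
interval $[c,cR]$. This interval contains $1$, which proves (i).

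Norms and angles now refer to $N=\nu P$. The next step is the classical proof
of Cassels' inequality. Summing $(X-cX')(cRX'-X)/N\ge0$ over the coordinates
gives
\[
c(1+R)(X,X')\ge|X|^2+c^2R|X'|^2\ge2c\sqrt R\,|X|\,|X'|.
\]
The cosine of the angle between $X$ and $X'$ is thus at least
$t\egaldef(1-\tau^2)/(1+\tau^2)$. Taking $X'=N$ shows that $1\le|X|\le1/t$,
and the same bounds hold for $|X'|$. We have
$|X-X'|^2\le|X|^2+|X'|^2-2t|X|\,|X'|$. The right-hand side is a convex
function of the two norms. Comparing its values at the corners of
$[1,1/t]^2$, we find
\[
|X-X'|^2\le2(1-t)/t^2=4L^2 .
\]
Splitting $y$ into its positive and negative parts, we can write
$yP=\|y\|_1Y$ and $\bar yP=M$, with $Y=(X-X')/2$ and $M=(X+X')/2$. This
proves the first inequality in (ii). The second one follows from Taylor's
formula
\[
D(X\|X')=\int_0^1(1-s)\,|X-X'|^2_{X'+s(X-X')}\,ds .
\]

For (iii), note that $(M,N)=|N|=1$ and $(Y,N)=0$, so $M$ is at distance at
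least $1$ from $\R Y$. The parallelogram spanned by $X$ and $X'$ therefore
has area at least $2|Y|$. This area is also the product of
$(X,X')=|M|^2-|Y|^2$ by the tangent of the angle, which is at most
$2\tau/(1-\tau^2)$. Hence
\[
(1-\tau^2)|Y|+\tau|Y|^2\le\tau|M|^2 .
\]
If $|Y|\ge\tau$, this implies $|Y|\le\tau|M|^2$. If $|Y|<\tau$, the same
bound holds because $|M|\ge1$. Finally, (ii) gives
$|M|^2=1+|M-N|^2\le1+L^2\|\bar y-\nu\|_1^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In the three lemmas below, all constants are absolute, including those in
$O(\cdot)$, and $d\ge d_0$, where $d_0$ is increased finitely many times. The
average under $p$ is denoted by $\langle\cdot\rangle_p$. Let
\[
\gamma\egaldef\frac{d-2}{2d-3},\qquad
\alpha\egaldef1-\frac{2\gamma}3,\qquad
\beta\egaldef1-\frac\gamma3,
\]
and $\ell(u)\egaldef e^u-1-u$, so that
$D(p\|r)=\langle\ell(\log(r/p))\rangle_p$. We also use the function
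$\omega(s)\egaldef s^2/(1+s)$, which is convex and increasing on $\R_+$. For
$u\in\R$ and $|\delta|\le1/10$, define
\begin{align*}
N(u,\delta)&\egaldef1+\alpha(e^u-1)+\beta(e^\delta-1),\\
G(u,\delta)&\egaldef\Bigl(1-\frac2d\Bigr)\ell(u)+\frac{\delta^2}2
+\frac{\gamma\delta^3}6-\frac{(e^u-e^\delta)^2}{2N(u,\delta)} .
\end{align*}
Since $1/3\le\gamma\le1/2$, we have $N(u,\delta)\ge(1+e^u)/10$.

We start with a scalar inequality. It is a perturbation of the one behind the
proof of Pinsker's inequality by \citet{Kemp}.

\begin{lem}\label{lem:scalar}
There are positive constants $\varepsilon_0\le\varepsilon\le1/10$, $c_0$ and
$C_0$ such that, for all $u\in\R$ and $|\delta|\le\varepsilon_0$,
\[
G(u,\delta)+C_0\delta^4\ge\xi(u)\Bigl(\delta-\frac ud\Bigr)
+c_0\,\omega(\ell(u)),
\]
where $\xi(u)=u+\gamma u^2/2$ if $|u|\le\varepsilon$, and $\xi(u)=0$
otherwise.
\end{lem}

\begin{proof}
The function $G$ is analytic in $(u,\delta,1/d)$. At $\delta=1/d=0$, with
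$z=e^u$, it reduces to
\[
g(z)=z-1-\log z-\frac{3(z-1)^2}{2(1+2z)},\qquad
g'(z)=\frac{(z-1)^3}{z(1+2z)^2}.
\]
Thus $g(z)>0$ for $z\ne1$, and $g(e^u)=u^4/36+O(|u|^5)$ near $u=0$.

Near $(u,\delta)=(0,0)$ we have
\begin{equation}\label{eq:taylor}
\frac{(e^u-e^\delta)^2}{2N(u,\delta)}
=\frac{(u-\delta)^2}2\Bigl(1+\frac\gamma3(2u+\delta)\Bigr)+O(u^4+\delta^4).
\end{equation}
Using $d-2=\gamma(2d-3)$, it follows that
\[
G(u,\delta)=\Bigl(u+\frac{\gamma u^2}2\Bigr)\Bigl(\delta-\frac ud\Bigr)
+G_4(u,\delta)+O(|u|^5+|\delta|^5),
\]
where $G_4$ is a quartic form with bounded coefficients. Its coefficient of
$u^4$ tends to $1/36$ as $d\to\infty$. By Young's inequality,
$G_4\ge u^4/50-C\delta^4$ for large $d$. We can thus fix $\varepsilon$ and
$C_0$ such that, for $|u|,|\delta|\le\varepsilon$,
\[
G(u,\delta)+C_0\delta^4\ge\xi(u)(\delta-u/d)+u^4/60 .
\]
In this range $\omega(\ell(u))\le\ell(u)^2\le u^4$, as required.

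Now let $|u|>\varepsilon$. The ratio $g(e^u)/\ell(u)$ is positive, with
limits $1$ at $-\infty$ and $1/4$ at $+\infty$. So there is $c>0$ such that
$g(e^u)\ge c\,\ell(u)$, and also $\ell(u)\ge c(1+e^u)$. By the lower bound on
$N$, the derivatives of $(e^u-e^\delta)^2/N$ with respect to $\delta$ and
$\gamma$ are $O(1+e^u)$. Since $\gamma=1/2+O(1/d)$,
\[
|G(u,\delta)-g(e^u)|\le C(|\delta|+1/d)\,\ell(u).
\]
For $\varepsilon_0$ small and $d_0$ large, we get
$G\ge c\,\ell(u)/2\ge c\,\omega(\ell(u))/2$.
\end{proof}

The term to be subtracted from $\Phi$ is built from
\[
K(p,r)\egaldef(d-2)D(p\|r)+\Bigl\langle\frac{\delta^2}2
+\frac{\gamma\delta^3}6+C_1\delta^4\Bigr\rangle_p,\qquad
\delta=\log\frac rp,
\]
where $C_1\ge1$ is fixed in the next lemma. The polynomial is nonnegative, so
$K(p,r)\ge(d-2)D(p\|r)$. Given positive probability vectors $p$, $p'$ and $r$
with $|\log(r/p)|\le\varepsilon_0$, we set
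\[
\nu(r)\egaldef p+\alpha(p'-p)+\beta(r-p),\qquad
\Delta(r)\egaldef\|p'-p\|_1+\|r-p\|_1 .
\]
Note that $\nu(r)=p\,N(\log(p'/p),\log(r/p))$ is a positive probability
vector. The next two lemmas describe what happens at a variable and across a
factor.

\begin{lem}\label{lem:node}
There are $C_1\ge1$ and $c_1>0$ such that the following holds. Let
$p,r_1,\ldots,r_d$ and $p'=Z^{-1}p\prod_a(r_a/p)$ be positive probability
vectors, with $|\log(r_a/p)|\le\varepsilon_0$ for all $a$. Then
\[
\frac12\sum_{a=1}^d\Bigl(|p'-r_a|^2_{\nu(r_a)}+c_1\Delta(r_a)^4\Bigr)
\le(d-2)\log Z+\sum_{a=1}^dK(p,r_a).
\]
\end{lem}

\begin{proof}
Let $u=\log(p'/p)$, $\delta_a=\log(r_a/p)$ and $D=D(p\|p')$. By the identity
\eqref{eq:dPhi}, the inequality to be proved is
\begin{equation}\label{eq:goal}
\sum_a\bigl\langle G(u,\delta_a)+C_1\delta_a^4\bigr\rangle_p
\ge\frac{c_1}2\sum_a\Delta(r_a)^4 .
\end{equation}
In each coordinate, $\sum_a(\delta_a-u/d)=\log Z$. Lemma~\ref{lem:scalar} and
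Jensen's inequality thus give
\begin{equation}\label{eq:summed}
\sum_a\bigl\langle G(u,\delta_a)+C_0\delta_a^4\bigr\rangle_p
\ge\langle\xi(u)\rangle_p\log Z+c_0d\,\omega(D).
\end{equation}
The function $\xi$ is bounded, $|\xi(u)-(e^u-1)|\le C\ell(u)$, and
$\langle e^u-1\rangle_p=0$. Hence $|\langle\xi(u)\rangle_p|\le C_2D/(1+D)$
for some constant $C_2$. By \eqref{eq:dPhi},
$|\log Z|\le D+\sum_a\langle\delta_a^2\rangle_p$. Since
$D^2/(1+D)^2\le\omega(D)$, we obtain
\[
|\langle\xi(u)\rangle_p\log Z|\le C_2\,\omega(D)
+\sum_a\Bigl(\frac{c_0}4\,\omega(D)
+\frac{C_2^2}{c_0}\langle\delta_a^4\rangle_p\Bigr).
\]
Take $d_0\ge4C_2/c_0$ and $C_1=C_0+C_2^2/c_0+1$. By \eqref{eq:summed}, the
left-hand side of \eqref{eq:goal} is then at least
$\sum_a\bigl(c_0\,\omega(D)/2+\langle\delta_a^4\rangle_p\bigr)$. Pinsker's
inequality gives $\omega(D)\ge\|p'-p\|_1^4/12$, and
$|e^{\delta_a}-1|\le2|\delta_a|$ gives
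$\langle\delta_a^4\rangle_p\ge\|r_a-p\|_1^4/16$. So \eqref{eq:goal} holds for
$c_1$ small enough.
\end{proof}

\begin{lem}\label{lem:edge}
Let $P$ be a positive stochastic matrix of strength at most $\tau$, with
$(d-1)\tau^2\le1$. For positive probability vectors $p$, $p'$, $r$ with
$|\log(r/p)|\le\varepsilon_0$,
\[
K(rP,p'P)\le\frac{(d-1)\tau^2}2
\Bigl(|p'-r|^2_{\nu(r)}+c_1\Delta(r)^4\Bigr).
\]
\end{lem}

\begin{proof}
Write $\nu=\nu(r)$, $\Delta=\Delta(r)$ and $y=p'-r$, which we may assume to
be nonzero. We have $\|y\|_1\le\Delta$, and $\tau$ is as small as we wish
when $d_0$ is large. Let $\delta=\log(p'P/rP)$. Applying
Lemma~\ref{lem:kernel}(i) to the positive and negative parts of $y$ gives
\[
|e^\delta-1|=\frac{|yP|}{rP}\le\frac{R-R^{-1}}2\,\|y\|_1\le C\tau\Delta
\]
in each coordinate. Since $d-2+\gamma=2\gamma(d-1)$,
\[
\frac{K(rP,p'P)}{d-1}
=\Bigl\langle\frac{\delta^2}2+\frac{\gamma\delta^3}3
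+O(\delta^4)\Bigr\rangle_{rP}
=\Bigl\langle\frac{(e^\delta-1)^2}{2N(\delta,0)}
+O(\delta^4)\Bigr\rangle_{rP},
\]
where the second equality comes from \eqref{eq:taylor}. In terms of the
probability vector $\nu'=r+\alpha y$, this yields
\[
\frac{2K(rP,p'P)}{d-1}\le|yP|^2_{\nu'P}+C\tau^4\Delta^4 .
\]
Now $\nu-\nu'=(1-\gamma)(r-p)$, so
$\|\bar y-\nu'\|_1\le\|\bar y-\nu\|_1+\Delta$. By
Lemma~\ref{lem:kernel}(iii),
\[
\frac{2K(rP,p'P)}{d-1}
\le\tau^2\|y\|_1^2\bigl(1+C\tau^2\|\bar y-\nu\|_1^2\bigr)
+C\tau^4\Delta^4 .
\]
On the other hand,
\[
|y|_\nu^2=\|y\|_1^2\bigl(1+|\bar y-\nu|_\nu^2\bigr)
\ge\|y\|_1^2\bigl(1+\|\bar y-\nu\|_1^2\bigr).
\]
It suffices to choose $d_0$ so large that $C\tau^2\le\min(1,c_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume that $\vartheta\egaldef(d-1)\tau^2$ is positive. Let
\[
\mathcal K(m)\egaldef\sum_{ai\in\E}K(b_i,b_{i|a}),
\]
and consider the update of a variable $i$ in a sweep $n\ge1$. As in the proof
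of Theorem~\ref{thm:general}, $p$ and $r_a$ are the images of two probability
vectors by the same kernel, of strength at most $\tau$. By
Lemma~\ref{lem:kernel}(i), $|\log(r_a/p)|\le\log R\le\varepsilon_0$ when
$d_0$ is large.

For $a=\{i,j\}$, let $P_a=b_a(x_j\mid x_i)$. This kernel has strength at most
$\tau$ and is not modified by the update. The order being fixed, the last
change of $b_a$ was caused by an update of $j$. Hence
$b_j=b_{j|a}=r_aP_a$ before the update of $i$, and $b_{j|a}=p'P_a$ after it.
In $\mathcal K$, the term $aj$ goes from $0$ to $K(r_aP_a,p'P_a)$, and the
term $ai$ goes from $K(p,r_a)$ to $0$. The terms of the factors that do not
contain $i$ are unchanged.

If $d_i<d$, complete the family $(r_a)$ with $d-d_i$ copies of $p$. This
changes neither $p'$ nor $Z$, and $K(p,p)=0$. Lemmas~\ref{lem:edge} and
\ref{lem:node} give
\[
\sum_{a\ni i}K(r_aP_a,p'P_a)
\le\vartheta\Bigl((d-2)\log Z+\sum_{a\ni i}K(p,r_a)\Bigr).
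\]
Since $K(p,r_a)\ge(d-2)D(p\|r_a)$, the increment of $\mathcal K$ is at most
\[
(d-2)\Bigl(\vartheta\log Z-(1-\vartheta)\sum_{a\ni i}D(p\|r_a)\Bigr).
\]
By Lemma~\ref{lem:update}, $\log Z$ is the increment of $\Phi$. Summing over
the sweep, with $K_n=\mathcal K(m^{(n)})/(\vartheta(d-2))$, we get
\[
\Phi_{n+1}-\Phi_n\ge K_{n+1}-K_n+\frac{1-\vartheta}{2\vartheta}\,E_n .
\]
The beliefs are bounded away from $0$, so $K_n$ is at most a constant,
depending on the model, times $\sum_{ai}\|b^{(n)}_{i|a}-b^{(n)}_i\|_1^2$. By
\eqref{eq:lip}, the hypotheses of Lemma~\ref{lem:conv} hold, and the theorem
follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{AMA}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem[Birkhoff(1957)]{Birkhoff}
G.~Birkhoff. Extensions of Jentzsch's theorem.
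\emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem[Goles and Olivos(1980)]{GO}
E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions.
\emph{Discrete Math.}, 30:187--189, 1980.

\bibitem[Heskes(2003)]{Heskes}
T.~Heskes. Stable fixed points of loopy belief propagation are minima of the
Bethe free energy. \emph{Adv. Neural Inf. Process. Syst.}, 15, 2003.

\bibitem[Ihler et~al.(2005)]{Ihler}
A.~Ihler, J.~Fisher, and A.~Willsky. Loopy belief propagation: convergence and
effects of message errors. \emph{J. Mach. Learn. Res.}, 6:905--936, 2005.

\bibitem[Kemperman(1969)]{Kemp}
J.~H.~B. Kemperman. On the optimum rate of transmitting information.
\emph{Ann. Math. Statist.}, 40:2156--2177, 1969.

\bibitem[Kesten and Stigum(1966)]{KS}
H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable
multidimensional Galton--Watson processes.
\emph{Ann. Math. Statist.}, 37:1463--1481, 1966.

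\bibitem[Koehler(2019)]{Koehler}
F.~Koehler. Fast convergence of belief propagation to global optima: beyond
correlation decay. \emph{Adv. Neural Inf. Process. Syst.}, 32, 2019.

\bibitem[Kotani and Sunada(2000)]{KotSun}
M.~Kotani and T.~Sunada. Zeta functions of finite graphs.
\emph{J. Math. Sci. Univ. Tokyo}, 7(1):7--25, 2000.

\bibitem[{\L}ojasiewicz(1963)]{Loj}
S.~{\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles
analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles},
pages 87--89. CNRS, 1963.

\bibitem[Marcus et~al.(2015)]{MSS}
A.~Marcus, D.~Spielman, and N.~Srivastava. Interlacing families I: bipartite
Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

\bibitem[Martin et~al.(2011)]{MLF11}
V.~Martin, J.-M. Lasgouttes, and C.~Furtlehner. The role of normalization in
the belief propagation algorithm. arXiv preprint, January 2011.

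\bibitem[Martin et~al.(2012)]{MLF12}
V.~Martin, J.-M. Lasgouttes, and C.~Furtlehner. Local stability of belief
propagation algorithm with multiple fixed points. arXiv:1207.4597, 2012.

\bibitem[Mooij and Kappen(2005)]{MK05}
J.~M. Mooij and H.~J. Kappen. On the properties of the Bethe approximation and
loopy belief propagation on binary networks.
\emph{J. Stat. Mech.}, P11012, 2005.

\bibitem[Mooij and Kappen(2007)]{MK07}
J.~M. Mooij and H.~J. Kappen. Sufficient conditions for convergence of the
sum-product algorithm. \emph{IEEE Trans. Inform. Theory},
53(12):4422--4437, 2007.

\bibitem[Mulas and Torres(2026)]{MT}
R.~Mulas and L.~Torres. The real eigenvalues of the non-backtracking
Laplacian. arXiv:2611.02194, 2026.

\bibitem[Pearl(1988)]{Pearl}
J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem[Saade et~al.(2014)]{SKZ}
A.~Saade, F.~Krzakala, and L.~Zdeborov\'a. Spectral clustering of graphs with
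the Bethe Hessian. arXiv:1406.1880, 2014.

\bibitem[Stephan and Zhu(2024)]{SZ}
L.~Stephan and Y.~Zhu. Community detection with the Bethe-Hessian.
arXiv:2411.02835, 2024.

\bibitem[Tatikonda and Jordan(2002)]{TJ}
S.~Tatikonda and M.~Jordan. Loopy belief propagation and Gibbs measures.
In \emph{UAI}, pages 493--500, 2002.

\bibitem[Wainwright(2002)]{Wain}
M.~J. Wainwright. \emph{Stochastic processes on graphs with cycles: geometric
and variational approaches}. PhD thesis, MIT, 2002.

\bibitem[Watanabe(2026)]{Wat26}
Y.~Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and
topological complexity. arXiv:2611.11713, 2026.

\bibitem[Watanabe and Fukumizu(2009)]{WF09}
Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe free energy and
loopy belief propagation. \emph{Adv. Neural Inf. Process. Syst.},
22:2017--2025, 2009.

\bibitem[Watanabe and Fukumizu(2011)]{WF11}
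Y.~Watanabe and K.~Fukumizu. Loopy belief propagation, Bethe free energy and
graph zeta function. arXiv:1103.0605, 2011.

\bibitem[Yedidia et~al.(2005)]{YFW}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Constructing free-energy
approximations and generalized belief propagation algorithms.
\emph{IEEE Trans. Inform. Theory}, 51(7):2282--2312, 2005.

\end{thebibliography}
\end{document}
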